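\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Unique and Multiple Equilibria in Vote Trading Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section*{Abstract}
We study when the private-information vote trading game of Jones has only one equilibrium with trade. In this game, two members of an odd-sized committee may exchange votes on two issues in a fixed direction. Jones characterized the equilibria by eight equations and conjectured that the solution is unique for all reasonable utility distributions. For bounded densities that are positive almost everywhere and continuous off the axes, we prove uniqueness in every committee size if the density is non-increasing in both preference intensities on each quadrant, if it is point symmetric, or if it varies by a factor of at most $3/2$. We also prove uniqueness in all large committees when the density is bounded away from zero and the two issues are not equally contested. The first result follows from a bound of $1$ on the elasticity of trade offers, and this constant is sharp: any larger bound allows arbitrarily many equilibria. The conjecture also fails for some smooth, positive, log-concave densities. Finally, for the game in which all pairs of voters may trade, we replace Jones's approximation by exact equilibrium equations and show that they have a solution.

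\section{Introduction}

A majority vote records which side each member of a committee takes, but not how much the question matters to her. Vote trading is an informal response to this limitation. A member gives way on an issue she cares little about, and a colleague repays her on another. Whether the committee gains has been disputed at least since Buchanan and Tullock~\cite{BT} defended the practice and Riker and Brams~\cite{RB} showed that it can leave everyone worse off (see~\cite{CM} for a survey). A model can only contribute to this dispute if it predicts which trades take place.

The available predictions depend on the institution. When preferences are public, Casella and Palfrey~\cite{CP} study sequences of trades and the stable allocations of votes that they reach. When preferences are private, votes are sold for money, and power is shared in proportion to vote totals, Xefteris and Ziros~\cite{XZ} prove that there is generically a unique equilibrium in which everyone trades.

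The work closest to ours is that of Jones~\cite{Jones}, who combines private preferences with the barter of votes under majority rule. The main theorem of that paper characterizes the equilibria with trade as the solutions of eight nonlinear equations. Jones shows that a solution exists, gives very uneven densities with two solutions, and conjectures that ``reasonable'' distributions have just one. That paper proves uniqueness for no class of distributions, and we know of no later work that does. The question matters because the welfare effects reported in~\cite{Jones} are computed at one equilibrium.

This paper makes three contributions. First, it strengthens Jones's characterization to a uniqueness theorem under any one of four explicit conditions. These cover densities that decrease away from the axes, point symmetric and nearly symmetric densities, nearly flat densities, and, for densities bounded away from zero, large committees facing unequally contested issues. Second, it locates limits to the conjecture. The constant in our first condition is optimal, and log-concavity, a standard meaning of ``reasonable'' in economics, does not suffice. Third, it gives exact equations for symmetric equilibria when the whole committee is paired up to trade, a case that~\cite{Jones} treats by approximation.

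Our uniqueness proof counts fixed points by their indices, a classical method~\cite{Dierker,Kellogg}. The new ingredients are a formula for the relevant determinant in this game and the inequalities that fix its sign.

\section{The Vote Trading Game}

We use the model of~\cite{Jones}. An odd number $n\ge3$ of voters decide two issues by majority rule. Each voter privately and independently draws utilities $(x,y)$ from a density $f$ on $[-1,1]^2$. She receives $x$ if issue 1 passes and $-x$ if it fails, and likewise $\pm y$ from issue 2. Throughout, \emph{$f$ is bounded, positive almost everywhere, and continuous in the interior of each quadrant.} Let $Q_j^+$ and $Q_j^-$ be the probabilities that a voter supports and opposes issue $j$.

Two voters, $v_1$ and $v_2$, simultaneously decide whether to offer a trade. If both do, $v_1$ casts both of their votes on issue 1 and $v_2$ casts both on issue 2. All votes are cast sincerely. The informal description in~\cite{Jones} also mentions a coin toss when two voters are willing to trade in either direction. The equilibrium equations there are derived for a fixed direction, and that is the game we study. An equilibrium is \emph{non-trivial} if trade has positive probability. Strategies that agree almost everywhere are identified.

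Number the quadrants so that their signs $(\sigma_i,\tau_i)$ are $(+,+),(-,+),(-,-),(+,-)$ for $i=1,2,3,4$. We write $\bar i$ for the quadrant opposite to $i$, and drop the subscripts on $\sigma,\tau$ when the quadrant is clear. For $a,b>0$, let
\[
A_i(a)=\Pr(\text{quadrant } i,\ |y|<a|x|),\qquad B_i(b)=\Pr(\text{quadrant } i,\ |x|<b|y|).
\]
Conditional on $v_1$ making an offer, let $p_\sigma$ be the probability that her $x$ has sign $\sigma$, and $q_\tau$ the probability that her $y$ has sign $\tau$. Define $\tilde p_\sigma,\tilde q_\tau$ in the same way for $v_2$. The other $n-2$ voters produce a margin of $\pm1$ on issue $j$ with probability
\[
\pi_j^\pm=\binom{n-2}{(n-3)/2}(Q_j^+Q_j^-)^{(n-3)/2}\,Q_j^\pm .
\]
A trade changes a decision only when the traders disagree on it and the transferred vote is pivotal. Conditional on an offer from the partner, the gains from offering for a type $(x,y)$ with signs $(\sigma,\tau)$ are therefore
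\begin{equation}\label{eq:gain}
v_1:\ \ 2|x|\pi_1^{-\sigma}\tilde p_{-\sigma}-2|y|\pi_2^{\tau}\tilde q_{-\tau},
\qquad
v_2:\ \ 2|y|\pi_2^{-\tau}q_{-\tau}-2|x|\pi_1^{\sigma}p_{-\sigma}.
\end{equation}
In quadrant $i$, then, $v_1$ offers when $|y|<a_i|x|$ and $v_2$ offers when $|x|<b_i|y|$, where
\begin{equation}\label{eq:ne}
a_i=\frac{\pi_1^{-\sigma_i}\,\tilde p_{-\sigma_i}}{\pi_2^{\tau_i}\,\tilde q_{-\tau_i}},\qquad
b_i=\frac{\pi_2^{-\tau_i}\,q_{-\tau_i}}{\pi_1^{\sigma_i}\,p_{-\sigma_i}} .
\end{equation}
Here $p,q$ are the marginals of the table $(A_i(a_i))_i$ after normalization, and $\tilde p,\tilde q$ are those of $(B_i(b_i))_i$. With $a_i=\tan\theta_i$ and $b_i=\tan\theta_{i+4}$, these are the eight equations of~\cite[Theorem 1]{Jones}.

\subsection{Uniqueness of the Nash Equilibrium}

Our conditions involve four numbers. The first measures how strongly offers respond to the terms of trade. Define the elasticities
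\[
\alpha_i(a)=\frac{aA_i'(a)}{A_i(a)},\qquad \beta_i(b)=\frac{bB_i'(b)}{B_i(b)},
\]
and let $L$ be the supremum of these eight functions. We always have $L\ge1$, because $L<1$ would give $A_i(a)\ge A_i(1)a^L$ for $a\le 1$, whereas $A_i(a)=O(a)$. The other three numbers measure asymmetry, unevenness, and the relative closeness of the issues:
\[
\gamma=\operatorname{ess\,sup}\log\frac{f(x,y)}{f(-x,-y)},\qquad
K=\frac{\operatorname{ess\,sup}f}{\operatorname{ess\,inf}f},\qquad
\kappa=\left(\frac{Q_1^+Q_1^-}{Q_2^+Q_2^-}\right)^{(n-3)/2}.
\]
Each of $L$, $\gamma$ and $K$ may be infinite.

\begin{theorem}\label{thm:unique}
Let $n\ge3$ be odd. Equations~\eqref{eq:ne} have exactly one positive solution, and the game has exactly one non-trivial Nash equilibrium, if any one of the following holds:
\begin{enumerate}
\item[(a)] $L=1$;
\item[(b)] $\gamma=0$, or $L<\infty$ and $\gamma L(1+2L)^2<2\sqrt2$;
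\item[(c)] $K\le 3/2$;
\item[(d)] $K<\infty$ and $\max(\kappa,1/\kappa)\ge 4K^5$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:unique}.
\end{proof}

Condition (a) holds whenever milder preferences are at least as common as stronger preferences with the same signs. Call $f$ \emph{orthounimodal}, as in~\cite{Devroye}, if on each quadrant it is non-increasing in $|x|$ and in $|y|$. This places no restriction on the probabilities of the four quadrants, so it allows lopsided and strongly correlated issues.

\begin{corollary}\label{cor:ortho}
If $f$ is orthounimodal, the non-trivial equilibrium is unique for every odd $n\ge3$.
\end{corollary}

\begin{proof}
The derivative
\begin{equation}\label{eq:deriv}
A_i'(a)=\int_0^{\min(1,1/a)}x\,f(\sigma_ix,\tau_iax)\,dx
\end{equation}
is non-increasing in $a$, so $aA_i'(a)\le A_i(a)$. The same holds for $B_i$, and hence $L=1$.
\end{proof}

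Jones observed that for point symmetric $f$ the \emph{naive} profile $a_i=b_i=1$, in which a voter offers exactly when she would gain a vote on the issue she values more, is an equilibrium. No other is possible, however uneven the density may be.

\begin{corollary}\label{cor:sym}
If $f(x,y)=f(-x,-y)$, the naive profile is the only non-trivial equilibrium.
\end{corollary}

\begin{proof}
At the naive profile all the probabilities $p,q,\tilde p,\tilde q$ equal $1/2$ and the four $\pi_j^\pm$ coincide, so~\eqref{eq:ne} holds. Now apply (b) with $\gamma=0$.
\end{proof}

These two corollaries cover four of the examples in~\cite{Jones}: the uniform density, the density that is constant on each quadrant, and the densities $(1-|x|)(1-|y|)$ and $|x||y|$. In a large committee, the shape of the density hardly matters.

\begin{corollary}\label{cor:large}
If $K<\infty$ and $Q_1^+Q_1^-\ne Q_2^+Q_2^-$, the non-trivial equilibrium is unique for all odd
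\[
n\ \ge\ 3+\frac{2\log(4K^5)}{\left|\log(Q_1^+Q_1^-)-\log(Q_2^+Q_2^-)\right|}.
\]
\end{corollary}

\begin{proof}
This inequality is equivalent to the bound on $\kappa$ in (d).
\end{proof}

Under condition (a), voters can also find the equilibrium by trial and error. Summarize $v_1$'s belief about her partner by the log odds $z=(\log(\tilde p_+/\tilde p_-),\log(\tilde q_+/\tilde q_-))$. Let $F(z)$ be the log odds that result when $v_1$ best responds to $z$ and $v_2$ best responds to $v_1$.

\begin{corollary}\label{cor:dyn}
If $L=1$, every solution of $\dot z=F(z)-z$ in $\mathbb R^2$ converges to the belief held in the non-trivial equilibrium.
\end{corollary}

\begin{proof}
See Appendix~\ref{app:dyn}.
\end{proof}

\subsection{Multiple Nash Equilibria}

The known examples of multiplicity put much of their mass in thin slivers of the square~\cite{Jones}. The next theorem shows that densities with a much tamer shape can have several equilibria.

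\begin{theorem}\label{thm:multi}
\begin{enumerate}
\item[(a)] For every $\varepsilon>0$ and every $N$ there is a density with $L\le1+\varepsilon$ that has at least $N$ non-trivial equilibria for every odd $n\ge3$. It lies within a factor $1+\varepsilon$ of an orthounimodal density, and it has $K<\infty$ and $Q_1^+Q_1^-=Q_2^+Q_2^-$.
\item[(b)] For every odd $n\ge3$ there is a smooth, strictly positive, log-concave density on $[-1,1]^2$ with at least two non-trivial equilibria.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:multi}.
\end{proof}

Part (a) shows that $1$ is the exact threshold in Theorem~\ref{thm:unique}(a), and that the hypothesis $Q_1^+Q_1^-\ne Q_2^+Q_2^-$ cannot be dropped from Corollary~\ref{cor:large}. The density in part (b) is a smoothing of the uniform distribution on a triangle, for which we find two equilibria in closed form.

\section{Trading in All Pairs}

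Now suppose that the committee is split into $(n-1)/2$ pairs and one unpaired voter. Pairs, and the roles $v_1,v_2$ within them, are assigned independently of utilities, and all pairs make their offers simultaneously. An equilibrium is \emph{symmetric} if all pairs use the same two strategies. Jones approximates this game by treating individual votes as independent. The approximation can be avoided by taking the pair as the independent unit.

Let $S$ be the probability that a given pair trades. The pair casts two votes for ($+$) or against ($-$) issue $j$ with probability $h_j^\pm$, where
\[
h_1^\pm=(Q_1^\pm)^2+S\,p_\pm\tilde p_\mp,\qquad h_2^\pm=(Q_2^\pm)^2+S\,\tilde q_\pm q_\mp .
\]
Writing $[u^k]$ for the coefficient of $u^k$, set
\begin{equation}\label{eq:exact}
\pi_j^\pm=[u^{\pm1}]\ \bigl(Q_j^+u+Q_j^-u^{-1}\bigr)\bigl(h_j^+u^2+1-h_j^+-h_j^-+h_j^-u^{-2}\bigr)^{(n-3)/2}.
\end{equation}

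\begin{theorem}\label{thm:group}
For odd $n\ge3$, the non-trivial symmetric equilibria of this game are exactly the positive solutions of~\eqref{eq:ne} with $\pi_j^\pm$ given by~\eqref{eq:exact} and $S=\sum_iA_i(a_i)\sum_iB_i(b_i)$. At least one exists. If $f$ is point symmetric, the naive profile is one of them.
\end{theorem}

\begin{proof}
A pair votes as a bloc on an issue if its members agree, or if they disagree and trade. This gives $h_j^\pm$. The other pairs and the unpaired voter are independent of each other and of a given pair, so~\eqref{eq:exact} is the probability that their margin on issue $j$ is $\pm1$. Utility is additive across issues, so dependence between the two margins is irrelevant and the gains are still given by~\eqref{eq:gain}.

Each margin $\pm1$ can be produced with every other pair in internal agreement. Hence $\pi_j^\pm\ge\pi_0:=(\min_{k,s} Q_k^s)^{n-2}$ for all strategies, and Lemma~\ref{lem:reduce} in Appendix~\ref{app:unique} gives the characterization. It also gives a closed disc $Z$ that contains the range of the map $F=F_\pi$ for every $\pi\in[\pi_0,1]^4$. Send $(z,\pi)\in Z\times[\pi_0,1]^4$ to $F_\pi(z)$ together with the values~\eqref{eq:exact} generated by the two best responses. This continuous self-map has a fixed point by Brouwer's theorem.

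For point symmetric $f$, the naive profile makes all four $h_j^\pm$ equal to $(1+S)/4$. The four $\pi_j^\pm$ then coincide and~\eqref{eq:ne} holds.
\end{proof}

\section{Discussion}

Some questions remain. The conditions of Theorem~\ref{thm:unique} are sufficient rather than necessary, and we do not claim that the constants in (b)--(d) are optimal. We have not established uniqueness for the highly skewed example or the survey-based density in~\cite{Jones}. We also leave open when the equilibrium of Theorem~\ref{thm:group} is unique.

For a single trading pair, the answer to Jones's conjecture depends on what is called reasonable. Monotonicity in intensity, point symmetry and near-flatness each guarantee one non-trivial equilibrium, while smoothness and log-concavity together do not. When one of the sufficient conditions holds, a welfare calculation at any solution of~\eqref{eq:ne} describes the only equilibrium in which votes are traded.

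\newpage
\begin{appendices}

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

Let $G$ send the log odds of $(\tilde p,\tilde q)$ to the log odds of the $(p,q)$ produced by $v_1$'s best response. Let $H$ be the corresponding map for $v_2$'s best response, so that $F=H\circ G:\mathbb R^2\to\mathbb R^2$.

\begin{lemma}\label{lem:reduce}
Let the $\pi_j^\pm$ be any positive numbers, and let $0<r\le\min\pi_j^\pm/\max\pi_j^\pm$. Then $F$ is $C^1$, and its range lies in a disc that depends only on $f$ and $r$. The non-trivial equilibria for the gains~\eqref{eq:gain} are the positive solutions of~\eqref{eq:ne}, and they correspond bijectively to the fixed points of $F$.
\end{lemma}

\begin{proof}
By~\eqref{eq:deriv} and dominated convergence, $A_i$ is $C^1$. It is positive, and the same is true of $B_i$, so $F$ is $C^1$.

Let $v_2$ use any strategy, possibly mixed, that offers with positive probability. Choose $\sigma$ with $\tilde p_{-\sigma}\ge1/2$. By~\eqref{eq:gain}, $v_1$ strictly prefers to offer when $x$ has sign $\sigma$ and $|y|<r|x|/2$. Any best response therefore has $q_\pm\ge r_1:=\min_iA_i(r/2)>0$. Against it, $v_2$ strictly prefers to offer when $|x|<rr_1|y|$, so his best response has $\tilde p_\pm,\tilde q_\pm\ge\min_iB_i(rr_1)>0$. This bounds $F$.

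It also shows that $\tilde p_\pm,\tilde q_\pm>0$ in every non-trivial equilibrium. Then $v_1$'s best response is unique and is given by the slopes $a_i\in(0,\infty)$ of~\eqref{eq:ne}. Hence $p_\pm,q_\pm>0$, and the same applies to $v_2$. Conversely, a fixed point of $F$ determines through~\eqref{eq:ne} a pair of mutual best responses.
\end{proof}

Since $F$ is bounded, $z\mapsto z-F(z)$ has Brouwer degree $1$ on every large disc. When all zeros are regular, the degree is the sum of the signs of the Jacobian determinants at the zeros~\cite[Chapter 1]{Deimling}. It therefore suffices to prove that
\[
D:=\det(I-F')>0\quad\text{at every fixed point of }F.
\]

\subsection{The Determinant}

Fix an equilibrium, and write $A_i,B_i,\alpha_i,\beta_i$ for the values at its slopes. Put
\[
m_i=\frac{A_i}{\sum_kA_k},\qquad \tilde m_i=\frac{B_i}{\sum_kB_k},\qquad
X_i=\frac{\alpha_im_i}{p_{\sigma_i}q_{\tau_i}},\qquad Y_i=\frac{\beta_i\tilde m_i}{\tilde p_{\sigma_i}\tilde q_{\tau_i}},
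\]
\[
d=m_4-m_2=p_+-q_+=q_--p_-,\qquad e=m_1-m_3=p_+-q_-=q_+-p_-,
\]
and define $\tilde d,\tilde e$ likewise. Define symmetric coefficients with $c_{ii}=0$ and
\[
c_{12}=q_+\tilde q_+,\quad c_{23}=p_-\tilde p_-,\quad c_{34}=q_-\tilde q_-,\quad c_{14}=p_+\tilde p_+,\quad c_{13}=-d\tilde d,\quad c_{24}=-e\tilde e.
\]

\begin{lemma}\label{lem:det}
At an equilibrium,
\begin{equation}\label{eq:det}
D=1+\sum_{i,k}c_{ik}X_iY_k+\Bigl(\sum_{i<k}c_{ik}X_iX_k\Bigr)\Bigl(\sum_{i<k}c_{ik}Y_iY_k\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Let $[\cdot,\cdot]$ denote the determinant of two vectors in the plane. Put $\chi_i=\sigma_i\tau_i$ and $w_i=(\sigma_iq_{\tau_i},\tau_ip_{\sigma_i})$, and define $\tilde w_i$ likewise. By~\eqref{eq:ne}, the derivative of $\log a_i$ with respect to $z$ in a direction $\zeta$ is
\[
-\sigma\tilde p_\sigma\zeta_1+\tau\tilde q_\tau\zeta_2=\chi_i[\tilde w_i,\zeta].
\]
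The derivative of $(\log(p_+/p_-),\log(q_+/q_-))$ with respect to $\log a_i$ is $\alpha_im_i(\sigma/p_\sigma,\tau/q_\tau)=X_iw_i$. Together with the same calculation for $v_2$, this gives
\begin{equation}\label{eq:jac}
G'\zeta=\sum_i\chi_iX_i[\tilde w_i,\zeta]\,w_i,\qquad H'\zeta=-\sum_k\chi_kY_k[w_k,\zeta]\,\tilde w_k .
\end{equation}
The determinants $[w_1,w_2]$, $[w_2,w_3]$, $[w_3,w_4]$, $[w_4,w_1]$, $[w_1,w_3]$, $[w_2,w_4]$ equal $q_+,p_-,q_-,p_+,d,e$ respectively. So $c_{ik}=-\chi_i\chi_k[w_i,w_k][\tilde w_i,\tilde w_k]$. It follows that $\operatorname{tr}F'=-\sum_{i,k} c_{ik}X_iY_k$. By the Cauchy--Binet formula, $\det G'=-\sum_{i<k}c_{ik}X_iX_k$ and $\det H'=-\sum_{i<k}c_{ik}Y_iY_k$. Now use $D=1-\operatorname{tr}F'+\det G'\det H'$.
\end{proof}

Only $c_{13}$ and $c_{24}$, which link opposite quadrants, can be negative. To control them, let
\begin{equation}\label{eq:hat}
\hat X_i=|p_{\sigma_i}-q_{\tau_i}|\,X_i=\alpha_i\left|\frac{m_i}{q_{\tau_i}}-\frac{m_i}{p_{\sigma_i}}\right|,\qquad
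\hat Y_i=|\tilde p_{\sigma_i}-\tilde q_{\tau_i}|\,Y_i .
\end{equation}
Thus $\hat X_i=|d|X_i$ for odd $i$ and $\hat X_i=|e|X_i$ for even $i$, and similarly for $\hat Y_i$.

\begin{lemma}\label{lem:pos}
We have $D>0$ at any equilibrium where
\[
\text{(I)}\ \ \alpha_i\beta_k\le1\text{ for all }i,k,\qquad\text{or}\qquad\text{(II)}\ \ \hat X_i\hat Y_k<\tfrac12\text{ for all }i,k.
\]
\end{lemma}

\begin{proof}
Formula~\eqref{eq:det} is unchanged if all $\alpha_i$ are divided, and all $\beta_k$ multiplied, by one positive number. Under (I) we may therefore assume $\alpha_i,\beta_k\le1$, and then $\hat X_i,\hat Y_k<1$ by~\eqref{eq:hat}. Let $\rho_i=-c_{i\bar i}X_iY_{\bar i}$. Under either hypothesis, $|\rho_i|=\hat X_i\hat Y_{\bar i}<1$.

For adjacent quadrants $j,k$, let $T_{jk}=c_{jk}X_jY_k\ge0$. Also put
\begin{align*}
E(X)&=c_{12}X_1X_2+c_{23}X_2X_3+c_{34}X_3X_4+c_{14}X_1X_4,\\
\Omega&=d\tilde d\,e\tilde e\,(X_1X_3Y_2Y_4+X_2X_4Y_1Y_3).
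\end{align*}
Expanding~\eqref{eq:det} gives
\begin{equation}\label{eq:expand}
D=1-\sum_i\rho_i+\rho_1\rho_3+\rho_2\rho_4+\Omega+E(X)E(Y)+\sum_{(j,k)}T_{jk}\,(1-\rho_{\bar j}-\rho_k),
\end{equation}
where the last sum is over the eight ordered adjacent pairs.

With indices taken modulo $4$, we have
\[
c_{i,i+1}=(m_i+m_{i+1})(\tilde m_i+\tilde m_{i+1}),\qquad c_{i,i+2}=-(m_{i+1}-m_{i-1})(\tilde m_{i+1}-\tilde m_{i-1}).
\]
So the formula and the hypotheses are invariant under rotations and reflections of the cycle $1,2,3,4$. A rotation by one step exchanges $d\tilde d$ and $e\tilde e$. The reflection $2\leftrightarrow4$ negates $d,\tilde d$, and the reflection $1\leftrightarrow3$ negates $e,\tilde e$. Three cases therefore suffice.

\emph{Case 1: $d\tilde d\le0$ and $e\tilde e\le0$.} Every $c_{ik}$ is nonnegative, so $D\ge1$.

\emph{Case 2: $d,\tilde d>0$ and $e\le0\le\tilde e$.} Here $\rho_2,\rho_4\le0$, so
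\[
1-\sum_i\rho_i+\rho_1\rho_3+\rho_2\rho_4\ge(1-\rho_1)(1-\rho_3)>0.
\]
Since $\bar j$ and $k$ have different parities, every $T_{jk}$ in~\eqref{eq:expand} has a positive coefficient. The coefficients of $T_{34}$ and $T_{41}$ are at least $1-\rho_1=1-\hat X_1\hat Y_3$. The only negative term is $\Omega$. From $|e|\le q_-$, $\tilde d\le\tilde q_-$, $d\le p_+$ and $\tilde e\le\tilde p_+$ we get
\[
-\Omega\le\hat X_1\hat Y_2\,T_{34}+\hat X_2\hat Y_3\,T_{41}.
\]
So it is enough to show that $\hat X_1(\hat Y_2+\hat Y_3)\le1$ and $(\hat X_1+\hat X_2)\hat Y_3\le1$. This is immediate under (II). Under (I), the signs in this case say that $\tilde p_-\le\tilde q_\pm$ and $q_+\le p_\pm$. Then~\eqref{eq:hat} gives $\hat Y_2+\hat Y_3\le(\tilde m_2+\tilde m_3)/\tilde p_-=1$ and $\hat X_1+\hat X_2\le(m_1+m_2)/q_+=1$.

\emph{Case 3: $d,\tilde d,e,\tilde e>0$.} Now $\Omega\ge0$ and all $\rho_i\ge0$. Since $d\le q_-$ and $e\le q_+$, and likewise with tildes, we have $c_{12}c_{34}\ge d\tilde d\,e\tilde e$. Keeping three of the sixteen terms of $E(X)E(Y)$ gives
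\[
E(X)E(Y)\ge c_{12}c_{34}(X_1X_2Y_3Y_4+X_3X_4Y_1Y_2)+c_{14}^2X_1X_4Y_1Y_4\ge\rho_1\rho_2+\rho_3\rho_4+T_{14}T_{41}.
\]
Put $U=1-\rho_1-\rho_4$ and $V=1-\rho_2-\rho_3$. Then~\eqref{eq:expand} yields
\begin{align*}
D\ge{}&UV+T_{14}T_{41}+(T_{21}+T_{34})U+(T_{12}+T_{43})V\\
&+(T_{32}+T_{41})(1-\rho_1-\rho_2)+(T_{23}+T_{14})(1-\rho_3-\rho_4).
\end{align*}
Under (II), $UV>0$ and every other term is nonnegative, so we are done.

Assume (I). Since $\tilde p_-<\tilde q_\pm$ and $p_-<q_\pm$, equation~\eqref{eq:hat} gives
\[
U\ge1-\hat Y_2-\hat Y_3\ge\frac{\tilde m_2}{\tilde q_+}+\frac{\tilde m_3}{\tilde q_-}>0,\qquad
V\ge1-\hat X_2-\hat X_3\ge\frac{m_2}{q_+}+\frac{m_3}{q_-}>0 .
\]
Also $T_{23}\le\frac{m_2}{q_+}\frac{\tilde m_3}{\tilde q_-}$ and $T_{32}\le\frac{m_3}{q_-}\frac{\tilde m_2}{\tilde q_+}$, so $UV>T_{23}+T_{32}$. The coefficients of $T_{23}$ and $T_{32}$ exceed $-1$, and therefore
\[
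D>T_{14}T_{41}+T_{41}(1-\rho_1-\rho_2)+T_{14}(1-\rho_3-\rho_4).
\]
The two brackets add up to $U+V>0$, so at most one is negative. If neither is, then $D>0$. If the first is, use $T_{14}\ge d\tilde eX_1Y_4=\hat X_1\hat Y_4\ge\rho_1\rho_2$ to obtain $D>T_{41}(1-\rho_1)(1-\rho_2)\ge0$. If the second is, use $T_{41}\ge e\tilde dX_4Y_1=\hat X_4\hat Y_1\ge\rho_3\rho_4$ in the same way.
\end{proof}

\subsection{The Four Conditions}

Condition (a) implies (I), so it is settled. For the others, note that the game and conditions (b)--(d) are preserved by reversing the sign of either issue, and by exchanging the two issues together with the two traders.

For (b) and (c) we verify (II) by showing that every $\hat X_i$ and $\hat Y_i$ is less than $1/\sqrt2$. By the symmetries just noted, it is enough to bound $\hat X_1$ and $\hat X_3$ at an equilibrium with $R:=A_4/A_2\ge1$. For $i=1,3$ we then have $\hat X_i=\alpha_i\Delta_i$, where
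\begin{equation}\label{eq:Delta}
\Delta_i=\frac{A_i}{A_i+A_2}-\frac{A_i}{A_i+A_4}\le\frac{\sqrt R-1}{\sqrt R+1}\le\frac14\log R .
\end{equation}
The first inequality comes from maximizing over $A_i$; the maximum is at $\sqrt{A_2A_4}$. Let
\[
\Lambda=\frac{p_+q_-}{p_-q_+}=\frac{A_1+A_4}{A_1+A_2}\cdot\frac{A_3+A_4}{A_3+A_2}\ge1.
\]
Since $\pi_j^+/\pi_j^-=Q_j^+/Q_j^-$, equations~\eqref{eq:ne} give
\begin{equation}\label{eq:ratios}
\frac{b_3}{b_1}=\frac{Q_1^+Q_2^+}{Q_1^-Q_2^-}\cdot\frac1\Lambda,\qquad
\frac{a_4}{a_2}=\frac{Q_1^-Q_2^+}{Q_1^+Q_2^-}\cdot\frac{(B_3+B_2)(B_3+B_4)}{(B_1+B_2)(B_1+B_4)} .
\end{equation}
The last fraction is at most $\max(1,B_3/B_1)^2$.

\emph{Condition (b).} We have $|\log(Q_j^+/Q_j^-)|\le\gamma$ and
\[
\log\frac{A_i(a)}{A_{\bar i}(a')}\le\gamma+L\max\Bigl(0,\log\frac a{a'}\Bigr),
\]
and likewise for $B_i$. By monotonicity, this remains true for $L=\infty$ with $\infty\cdot0=0$. Applying these bounds to~\eqref{eq:ratios} gives, in turn,
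\[
\log\frac{b_3}{b_1}\le2\gamma,\qquad \log\frac{B_3}{B_1}\le\gamma(1+2L),\qquad \log\frac{a_4}{a_2}\le4\gamma(1+L),\qquad \log R\le\gamma(1+2L)^2 .
\]
If $\gamma=0$, then $R=1$ and $\hat X_i=0$. Otherwise~\eqref{eq:Delta} gives $\hat X_i\le\gamma L(1+2L)^2/4<1/\sqrt2$.

\emph{Bounds for finite $K$.} The part of a quadrant where $|y|<a|x|$ has area $s(a)=a/2$ for $a\le1$ and $s(a)=1-1/(2a)$ for $a\ge1$. The function $s$ is increasing, and $as'(a)/s(a)\le\min(1,1/a)$. Comparing $f$ with a constant gives, for all $i,k$,
\begin{equation}\label{eq:K}
\frac{A_i(a)}{A_k(a')}\le K\max\Bigl(1,\frac a{a'}\Bigr),\qquad \alpha_i(a)\le K\min\Bigl(1,\frac1a\Bigr).
\end{equation}
The same bounds hold for $B_i$ and $\beta_i$.

\emph{Condition (c).} A half-square for issue 1 and a half-square for issue 2 share one quadrant, so the ratio of their probabilities is at most $(1+K)/2\le5/4$. Both $Q$-factors in~\eqref{eq:ratios} are thus at most $25/16$.

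If $\Lambda\le25/16$, then $\Delta_i\le1-(A_i+A_2)/(A_i+A_4)\le1-1/\Lambda\le9/25$. Otherwise $b_3\le b_1$, so $B_3\le KB_1$ and $a_4/a_2\le\frac{25}{16}K^2$. Then $R\le\frac{25}{16}K^3\le\frac{675}{128}<\frac{49}{9}$, and~\eqref{eq:Delta} gives $\Delta_i<2/5$. In both cases $\hat X_i\le\frac32\cdot\frac25<1/\sqrt2$.

\emph{Condition (d).} By symmetry, assume $\kappa\le1/(4K^5)$ and $Q_2^+q_+\ge Q_2^-q_-$. Then~\eqref{eq:ne} gives $b_1\le b_4$ and $b_2\le b_3$, so $\tilde q_+\le K\tilde q_-$ by~\eqref{eq:K}. Hence
\[
\frac{a_1}{a_4}=\frac{a_2}{a_3}=\frac{Q_2^-\tilde q_+}{Q_2^+\tilde q_-}\le\frac{KQ_2^-}{Q_2^+}.
\]
The right side is at least $1$, so~\eqref{eq:K} yields $Q_2^+q_+\le K^2Q_2^-q_-$. Also $Q_2^+q_++Q_2^-q_-\ge\min(Q_2^+,Q_2^-)\ge1/(1+K)$. Both summands are therefore at least $1/((1+K)(1+K^2))\ge1/(4K^3)$. It follows that
\[
b_i=\frac{Q_2^{-\tau}q_{-\tau}}{\kappa\,Q_1^{\sigma}p_{-\sigma}}\ge\frac1{4K^3\kappa}\ge K^2
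\]
for every $i$. By~\eqref{eq:K}, $\beta_i\le1/K$ and $\alpha_i\le K$, so (I) holds. This completes the proof of Theorem~\ref{thm:unique}.\qed

\section{Proof of Corollary~\ref{cor:dyn}}\label{app:dyn}

We first show that $\operatorname{tr}F'(z)<2$ at every $z$. Let $\tilde p,\tilde q,\tilde w_i$ describe the belief $z$, and mark with a star the quantities generated by $v_2$'s response, which need not agree with that belief. Formulas~\eqref{eq:jac} hold with $Y_k^*,w_k^*$ in the expression for $H'$. Thus
\[
\operatorname{tr}F'=\sum_{i,k}\chi_i\chi_kX_iY_k^*\,[w_i,w_k]\,[\tilde w_i,w_k^*].
\]
Terms with $k=i$ vanish. The vectors $w_i,\tilde w_i,w_i^*$ all lie in the open quadrant $i$. For adjacent $i,k$, the two determinants therefore have the same sign, while $\chi_i\chi_k=-1$, so the term is nonpositive. For $k=\bar i$, we have $X_i|[w_i,w_{\bar i}]|=\hat X_i<1$ and
\[
Y_{\bar i}^*\,\bigl|[\tilde w_i,w_{\bar i}^*]\bigr|\le\frac{m_{\bar i}^*}{p_{-\sigma}^*q_{-\tau}^*}\,\bigl|\tilde p_\sigma q_{-\tau}^*-\tilde q_\tau p_{-\sigma}^*\bigr|<\tilde p_\sigma\frac{m_{\bar i}^*}{p_{-\sigma}^*}+\tilde q_\tau\frac{m_{\bar i}^*}{q_{-\tau}^*}.
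\]
The right side sums to $2$ over the four quadrants, which proves the claim.

The field $F(z)-z$ thus has negative divergence, and by Bendixson's criterion it has no periodic orbit. Forward orbits are bounded because $F$ is bounded. By the Poincar\'e--Bendixson theorem, a compact $\omega$-limit set without a rest point is a periodic orbit (see~\cite[Chapter 3]{Perko} for both results). So every $\omega$-limit set contains the unique rest point. There the linearization has negative trace and determinant $D>0$. The rest point is therefore asymptotically stable, and every orbit converges to it.\qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

Both parts use a standard consequence of degree theory~\cite[Chapter 1]{Deimling}. Suppose that $\Phi$ is $C^1$ near a fixed point $z$, and that $z$ is \emph{nondegenerate}, meaning that $I-\Phi'(z)$ is invertible. If continuous maps $\Phi_k$ converge to $\Phi$ uniformly near $z$, then for large $k$ they have fixed points $z_k\to z$. We work with unnormalized densities, since a constant factor does not affect~\eqref{eq:ne}.

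\subsection{Elasticity Slightly Above One}

Let $M=1+\varepsilon/2$ and $g(a)=M(a-\delta^2)/(1-a)$. Fix $\delta\in(0,1/2)$ so small that $g'(a)=M(1-\delta^2)/(1-a)^2$ lies in $(1,1+\varepsilon)$ on $[\delta,2\delta]$. Note that $g(\delta)=M\delta$. We can therefore choose a continuous $\psi:(0,\infty)\to[1,1+\varepsilon]$ such that, on $[\delta,2\delta]$, the integral $\int_0^a\psi$ equals $g(a)$ plus a sine wave of small amplitude with $N$ simple zeros in $(\delta,2\delta)$. Define
\[
f_k(x,y)=\begin{cases}
2\psi(y/x)&\text{in quadrant 1},\\
\delta^2Mk\bigl(\exp(-k|x|)+\exp(-k|y|)\bigr)&\text{in quadrant 2},\\
2\psi(x/y)&\text{in quadrant 3},\\
Mk\bigl(\exp(-k|x|)+\exp(-k|y|)\bigr)&\text{in quadrant 4}.
\end{cases}
\]
Replacing $\psi$ by $1$ gives an orthounimodal function $f_k^0$ with $f_k^0\le f_k\le(1+\varepsilon)f_k^0$. By~\eqref{eq:deriv}, $f_k$ has $L\le1+\varepsilon$. It clearly has $K<\infty$.

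The function $f_k$ is invariant under $(x,y)\mapsto(-y,-x)$. Hence $Q_1^\pm=Q_2^\mp$ and $\pi_1^\pm=\pi_2^\mp$, and $(B_1,B_2,B_3,B_4)=(A_3,A_2,A_1,A_4)$ as functions. For profiles with $(b_1,b_2,b_3,b_4)=(a_3,a_2,a_1,a_4)$, the eight equations~\eqref{eq:ne} reduce to
\[
a_1=\frac{A_1+A_2}{A_1+A_4},\qquad a_2=\lambda\,\frac{A_3+A_4}{A_1+A_4},\qquad a_3=\frac{A_3+A_4}{A_3+A_2},\qquad a_4=\frac1\lambda\,\frac{A_1+A_2}{A_3+A_2},
\]
where $A_i=A_i(a_i)$ and $\lambda=Q_1^+/Q_1^-$. This system does not involve $n$.

The functions $A_1$ and $A_3$ do not depend on $k$, and $A_1(a)=\int_0^a\psi$ for $a\le1$. As $k\to\infty$, we have $A_4\to M$ and $A_2\to\delta^2M$ locally uniformly on $(0,\infty)$, and $\lambda$ has a positive limit. In the limiting system the first equation involves only $a_1$, and the difference between its two sides is
\[
\frac{(1-a_1)\bigl(g(a_1)-A_1(a_1)\bigr)}{A_1(a_1)+M}.
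\]
This has $N$ simple zeros in $(\delta,2\delta)$. The third equation involves only $a_3$. Its right side is non-increasing and lies in $[1,\delta^{-2}]$, so it has one root, which is simple. The other two equations give $a_2$ and $a_4$ explicitly in terms of $a_1$ and $a_3$. The limiting system thus has at least $N$ nondegenerate positive fixed points. They persist for large $k$, which proves part (a).

\subsection{A Log-Concave Density}

Let $\mathcal T$ be the triangle with vertices $(0,0)$, $(\frac16,\frac76)$ and $(-\frac87,-\frac17)$, and give it density $2$. The side opposite the origin lies on the line $y-x=1$. A wedge from the origin to a piece of this side has mass equal to the horizontal length of that piece. The four quadrants therefore have masses $\frac16,1,\frac17,0$. Moreover $A_4=B_4=0$ and
\begin{align*}
A_1(a)&=\frac16-\frac1{a-1}\ \ (a>7),& A_2(a)&=\frac a{1+a},& A_3(a)&=\frac17\ \ (a>\tfrac18),\\
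B_3(b)&=\frac17-\frac1{b-1}\ \ (b>8),& B_2(b)&=\frac b{1+b},& B_1(b)&=\frac16\ \ (b>\tfrac17).
\end{align*}

Given $n$, compute the $\pi_j^\pm$ from these quadrant masses and let $\nu=\pi_1^-/\pi_2^+$. Let $f_\infty$ be the uniform density on the image of $\mathcal T$ under $(x,y)\mapsto t(x,\nu y)$, with $t>0$ small enough that the image lies inside the square. This map does not change the $\pi_j^\pm$. Measuring slopes in the coordinates of $\mathcal T$ divides each $a_i$ by $\nu$ and multiplies each $b_i$ by $\nu$. Equations~\eqref{eq:ne} for $f_\infty$ thus become the equations for $\mathcal T$ with
\[
(\pi_1^+,\pi_1^-,\pi_2^+,\pi_2^-)\quad\text{replaced by}\quad\Bigl(\frac7{48},\,1,\,1,\,\frac6{49}\Bigr).
\]

We regard these equations as a fixed point problem for the eight masses $A_i,B_i$: masses determine slopes by~\eqref{eq:ne}, and slopes determine new masses. This map is defined on the open subset of $\mathbb R^8$ where the sums of adjacent masses are positive. We look for fixed points with $A_3=\frac17$, $B_1=\frac16$ and $A_4=B_4=0$. The relevant slopes are then
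\begin{align*}
a_1&=1+\frac{B_2}{B_3},& a_2&=\frac7{288B_3},& a_3&=\frac{343}{288(1+6B_2)},\\
b_3&=1+\frac{A_2}{A_1},& b_2&=\frac6{343A_1},& b_1&=\frac{288}{343(1+7A_2)}.
\end{align*}
The four remaining mass equations read
\[
\frac1{A_2}=1+\frac{288}7B_3,\qquad \frac1{B_2}=1+\frac{343}6A_1,\qquad A_1=\frac16-\frac{B_3}{B_2},\qquad B_3=\frac17-\frac{A_1}{A_2}.
\]
Eliminating $A_2$ and $B_2$ leaves
\begin{equation}\label{eq:tri}
A_1+B_3+\frac{343}6A_1B_3=\frac16,\qquad A_1+B_3+\frac{288}7A_1B_3=\frac17 .
\end{equation}
Equivalently, $A_1B_3=1/673$ and $A_1+B_3=55/673$. There are two solutions,
\[
(A_1,B_3)=\left(\frac{55\pm\sqrt{333}}{1346},\ \frac{55\mp\sqrt{333}}{1346}\right).
\]

We check that the slopes lie in the ranges where the mass formulas apply. In both solutions $A_1,B_3>1/37$, so $0<A_2<1/2$ and $0<B_2<1$. Hence $a_3>49/288>1/8$ and $b_1>64/343>1/7$. Also $1/(a_1-1)=\frac16-A_1\in(0,\frac16)$ and $1/(b_3-1)=\frac17-B_3\in(0,\frac17)$, so $a_1>7$ and $b_3>8$.

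All these inequalities are strict. Near either solution the map is therefore smooth, and its $A_3,A_4,B_1,B_4$ coordinates are constant. A vector fixed by its derivative vanishes in those coordinates, and its $A_1,B_3$ coordinates satisfy the linearization of~\eqref{eq:tri}. The Jacobian determinant of~\eqref{eq:tri} is $(\frac{288}7-\frac{343}6)(A_1-B_3)\ne0$. So those two coordinates vanish too, and then so do the $A_2,B_2$ coordinates. Both fixed points are nondegenerate.

Finally, convolve $f_\infty$ with a centered Gaussian of covariance $I/k$, restrict to the square and normalize. The resulting density $f_k$ is smooth and strictly positive. It is log-concave because convolutions of log-concave functions are log-concave~\cite{Prekopa}. Since $f_k\to f_\infty$ in $L^1$, the mass functions converge uniformly and the $\pi_j^\pm$ converge. Both fixed points therefore persist for large $k$. They give two distinct positive solutions of~\eqref{eq:ne} for $f_k$, which proves part (b).\qed

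\end{appendices}

\end{document}
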